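# Optimal state placement in decision diagrams for separable nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision diagrams (DDs) are used in global optimization to convexify nonlinear constraints. Their size is controlled by merging nodes with nearby state values, although cut generation depends only on the convex hull of their paths. In this paper, we ask where the state values should be placed when only this hull matters. We answer the question for separable analytic constraints with affine or strongly convex terms, on any box, in any variable ordering, and for all but finitely many right-hand sides. Outside a trivial polyhedral case, every merging policy needs width $\Omega(1/\epsilon)$ to reach error $\epsilon$, whereas the optimal width is $\epsilon^{-\alpha}$ up to logarithmic factors. Here $\alpha<1$ is a rational number given by an explicit recurrence. For the Euclidean ball in dimensions $2,3,4,5,6$, it equals $\frac12,\frac58,\frac23,\frac{11}{16},\frac{17}{24}$, and in dimension $n$ it is $1-\Theta\big(\sqrt{\log n}\,2^{-\sqrt{2\log_2 n}}\big)$. The lower bound holds for all DDs. The construction also applies to nonconvex and mixed-integer constraints.

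## 1 Introduction

Davarnia, Kiaghadi and Qiu [7] solve mixed-integer nonlinear programs (MINLPs) by building a DD for each constraint and separating over the convex hull of its paths. Each node carries a state value, which bounds a partial sum of the constraint function. When a layer exceeds a width limit $\omega$, a merging policy decides which state values survive. The policy used in their experiments, $\mathtt{Merge}^g$, divides the range of state values into $\omega$ equal parts.

It is natural to ask whether equal spacing is the best use of $\omega$ nodes. For the convex separable constraints studied here, we show that it is optimal among merging policies, up to a constant factor. However, merging maintains a cover of the feasible set by boxes, which is more than cut generation requires. Once this requirement is dropped, the best state values are clustered at many scales, and the error decays like a higher power of $1/\omega$. We determine this power exactly.

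### 1.1 Related Work

Relaxed DDs of limited width were introduced in [2]. They were applied to outer approximation of separable integer constraints in [8] and of separable continuous constraints in [6]. The framework of [7] adds non-separable terms and proves convergence under spatial branching, without a rate in terms of the width. Recent work uses DDs that describe unions of boxes to derive intersection cuts [11], and proves convergence of relaxations built on axis-aligned regions [13]. Size bounds for exact and approximate DDs are given in [5] for quadratic problems with indicators, where the diagram encodes the binary variables.

For separable continuous constraints, the best bounds we know come from two classical arguments. Merging nearby states, as in approximation schemes for dynamic programs [12], gives width $O(1/\epsilon)$. Conversely, the hull of a DD of width $\omega$ has at most $2^n\omega^{n-1}$ vertices, and approximating a ball takes $\Theta(\epsilon^{-(n-1)/2})$ vertices [4, 9]. This gives $\omega=\Omega(\epsilon^{-1/2})$. We show that neither bound is tight for the ball when $n\ge3$. Lower bounds for exact flow formulations of combinatorial polytopes appear in [10]. Our bounds are likewise specific to the network structure, since general linear extended formulations approximate the ball with size $O(n\log(1/\epsilon))$ [3].

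Our methods are closest to those of Alon, Bukh and Sudakov [1], who study small sets containing a translate of every $k$-tuple. Their Theorem 2.1 translates a tuple so that each entry has zeros in its own block of digits, and a counting argument shows this to be nearly optimal. We borrow both ideas. In our problem, each gap of the tuple may be perturbed by about its square root. This couples different scales and produces the recurrence below.

### 1.2 Contributions

**Contributions to the MINLP literature.** We construct DD relaxations of separable analytic constraints, convex or not, whose error decays faster than $1/\omega$ by a power of $\omega$. The separation routines of [7, Section 4] apply to them unchanged.

**Contributions to the DD literature.** For affine and strongly convex terms, we prove a lower bound that matches the construction, constraint by constraint, up to logarithmic factors. The exponent depends on a single integer, which measures how many consecutive terms can be stationary at the same time. In particular, we obtain the exact effect of the variable ordering on the exponent.

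Section 2 formulates the problem. Section 3 constructs the DDs, and Section 4 proves the lower bounds. Section 5 evaluates the exponents, and Section 6 concludes.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. A DD $\mathtt D$ has node layers $0,\dots,n$, where layer $0$ is the root and layer $n$ is the terminal. Arcs from layer $i-1$ to layer $i$ carry real labels, which are values of $x_i$. The set of label vectors of root-terminal paths is $\mathrm{Sol}(\mathtt D)$, and the *width* is the size of a largest layer. Distances are Euclidean. The constraint, including $n$, is fixed and $\epsilon\to0$. Implicit constants may depend on the constraint, but not on $\epsilon$ or on the point under consideration.

## 2 Problem Definition

Consider the nonempty set
$$\mathcal G=\Big\{x\in\mathcal D\ \Big|\ g(x):=\sum_{i=1}^n g_i(x_i)\le b\Big\},\qquad \mathcal D=\prod_{i=1}^n[l_i,u_i],$$
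where $l_i<u_i$ and each $g_i$ is nonconstant and real analytic on a neighborhood of $[l_i,u_i]$.

**Definition 2.1.** A DD $\mathtt D$ has *error at most* $\epsilon$ if $\mathcal G\subseteq\operatorname{conv}(\mathrm{Sol}(\mathtt D))$ and every point of $\mathrm{Sol}(\mathtt D)$ is within distance $\epsilon$ of $\operatorname{conv}(\mathcal G)$. We denote the least width of such a DD by $W(\epsilon)$.

At a point $x\in\mathcal D$, call coordinate $i$

- *stationary* if $g_i'(x_i)=0$;
- *pinned* if it is not stationary and $x_i\in\{l_i,u_i\}$;
- *free* otherwise.

We assume throughout that the constraint is *regular*, meaning that every $x\in\mathcal D$ with $g(x)=b$ has a free coordinate. Only finitely many points have no free coordinate, so this excludes finitely many values of $b$.

Let $\mathcal E$ be the set of $x\in\mathcal D$ with $g(x)=b$ at which at most one coordinate with an affine term is free. Every extreme point of $\operatorname{conv}(\mathcal G)$ is a vertex of $\mathcal D$ or belongs to $\mathcal E$, because any other point of $\mathcal G$ is the midpoint of a segment in $\mathcal G$.

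**Definition 2.2.** For $x\in\mathcal E$, list the non-pinned coordinates in increasing order. If the list has one entry, set $N(x)=0$. Otherwise, delete its first and last entries, and let $N(x)-1$ be the largest number of consecutive stationary entries in what remains. The *run index* of the constraint is $N=\max_{x\in\mathcal E}N(x)\le n-1$, with $N=0$ if $\mathcal E=\emptyset$.

If $N=0$, then $\mathcal E$ is finite, $\operatorname{conv}(\mathcal G)$ is a polytope, and $W(\epsilon)$ is bounded. We therefore assume $N\ge1$.

**Definition 2.3.** Set $\sigma_1=1$ and, for $m\ge2$,
$$\sigma_m=\min\Big\{\frac{1+\sigma_{m_1}+\dots+\sigma_{m_k}}{2k}\ \Big|\ k\ge2,\ m_j\ge1,\ m_1+\dots+m_k\le m\Big\}.\tag{2.1}$$
The *width exponent* is $\alpha_m=1-\sigma_m/2$.

The sequence $\sigma_m$ is positive and non-increasing. Hence the minimum in (2.1) is attained with $\sum_jm_j=m$.

Our main result, Theorems 3.1 and 4.1, is that
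$$c\,\epsilon^{-\alpha_N}\ \le\ W(\epsilon)\ \le\ C\,\epsilon^{-\alpha_N}\log^n(1/\epsilon)\tag{2.2}$$
for positive constants $c,C$ and small $\epsilon$. The lower bound assumes that each term is affine or has a positive second derivative. The upper bound needs no convexity.

**Example 2.1.** The following informal count explains why $\alpha_2=5/8$. For the unit ball in $\mathbb R^3$, the two inner layers have states near $x_1^2$ and $x_1^2+x_2^2$. Some path must come within $O(\sqrt\epsilon)$ of each point of the sphere. When $|x_2|\le\epsilon^{1/4}$, the two states are $O(\sqrt\epsilon)$ apart, and their difference must take about $\epsilon^{-1/4}$ distinct values. Thus each of about $\epsilon^{-1/2}$ short intervals must contain about $\epsilon^{-1/8}$ states. ■

## 3 DD Construction

In this section, we prove the upper bound in (2.2). Section 3.1 collects basic facts. Section 3.2 constructs a sparse set to which partial sums can be rounded, and Section 3.3 turns this set into a DD.

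### 3.1 Background on DDs

Choose one node in each layer of $\mathtt D$ so that consecutive nodes are joined by at least one arc. The *box* of this node sequence is the product of the intervals between the smallest and largest labels joining consecutive nodes. Its vertices belong to $\mathrm{Sol}(\mathtt D)$, so it is contained in $\operatorname{conv}(\mathrm{Sol}(\mathtt D))$.

We call $\mathtt D$ *covering* if its boxes cover $\mathcal G$. The validity proofs in [7, Section 3.2] show that the DDs constructed there are covering, for every choice of sub-domain partitions and merging policy. Our DDs will in general not be covering. Their analysis uses the following consequence of regularity.

**Proposition 3.1.** *There is $\eta>0$ such that every $x\in\mathcal D$ with $|g(x)-b|\le\eta$ has a coordinate $j$, called an anchor, for which $[x_j-\eta,x_j+\eta]\subseteq[l_j,u_j]$ and $|g_j'|\ge\eta$ on this interval. Consequently, for small $\epsilon$, every $y\in\mathcal D$ with $g(y)\le b+\epsilon$ is within distance $\epsilon/\eta$ of $\mathcal G$.*

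*Proof.* Otherwise, take counterexamples for a sequence $\eta\to0$ and pass to a convergent subsequence. The limit satisfies $g=b$, so it has a free coordinate. This coordinate is an anchor for all late terms of the subsequence, a contradiction. The second statement follows by moving the anchor of $y$ when $g(y)>b$. ∎

### 3.2 Sparse Sets of State Values

The next result rounds a sequence of increments, changing each by roughly its square root. The partial sums range over an interval of length $O(M^2)$, and the rounding saves a factor of about $M^{\sigma_N}$ over using every integer.

**Proposition 3.2.** *Fix $f,N\ge1$. For every $M\ge2$ there is a set $T\subseteq\mathbb Z$ with $0\in T$ and $|T|=O(M^{2-\sigma_N}\log^fM)$ that has the following property. Let $d\in\mathbb R^f$ and $e\in[0,1]^f$ satisfy $\sum_id_i=0$ and $|d_i|\le M^{2e_i}$. Assume that at most $N-1$ consecutive terms of $e_2,\dots,e_{f-1}$ are less than $1$. Then there is $d'\in\mathbb R^f$ with $\sum_id_i'=0$ and $d_i'-d_i=O(M^{e_i})$ whose partial sums all belong to $T$. The constants depend only on $f$.*

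*Proof.* Round each $e_i$ up to a multiple of $1/\log_2M$ or to $1$, whichever is smaller. This preserves the hypotheses, at most doubles $M^{e_i}$, and leaves $O(\log^fM)$ vectors $e$. It therefore suffices to find a set of size $O(M^{2-\sigma_N})$ for one fixed $e$.

Put $t_p=d_1+\dots+d_p$. We keep $t_0=t_f=0$ and modify $t_p$ for the *positions* $p\in[f-1]$. We view $i\in[f]$ as an edge joining $i-1$ and $i$.

*Step 1: clusters and shares.* For $\tau\in(0,1]$, a *$\tau$-cluster* is a maximal interval of positions whose internal edges satisfy $e_i<\tau$. By assumption, it has at most $N$ positions. Each $\tau$-cluster $P$ is a disjoint union of $(\tau/2)$-clusters, which we call its *children*. Give each child $Q$ the *share* $(2\sigma_{|P|}-\sigma_{|Q|})_+$.

The shares of the children of $P$ sum to at most $1$. If $k\ge2$ shares are positive, this is (2.1) applied to those $k$ children. If only one is positive, it is at most $\sigma_{|P|}\le1$ by monotonicity.

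Fix a position $p$, and let $\phi(\tau)=\sigma_{|P|}$, where $P$ is the $\tau$-cluster containing $p$. The share of the child containing $p$ integrates to
$$\int_0^1\big(2\phi(\tau)-\phi(\tau/2)\big)_+\,d\tau\ \ge\ 2\int_0^1\phi-2\int_0^{1/2}\phi\ =\ 2\int_{1/2}^1\phi\ \ge\ \sigma_N.\tag{3.1}$$

*Step 2: moves.* Cut $[0,1]$ at all numbers $e_i$ and $2e_i$ that it contains. In the interior of each piece, the clusters and their children do not change. For each piece and each of its clusters $P$, give the children non-overlapping subintervals of the piece whose relative lengths are their shares. A child $Q$ that receives $[\lambda,\mu]$ with $\lambda<\mu$ defines a *move* $(P,Q)$ with *window* $[\lambda,\mu]$. There are $O(1)$ moves, they depend only on $e$, and they have the following properties.

- (a) Edges inside $P$ have $e_i\le\lambda$, and edges inside $Q$ have $2e_i\le\lambda$.
- (b) An edge joining $P$ to another position has $e_i\ge\mu$.
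- (c) Two moves whose clusters $P$ intersect have non-overlapping windows.

Call a move *admissible* if both edges leaving $P$ have $e_i\ge\mu$. By (b), only edges $1$ and $f$ can violate this condition.

Execute the admissible moves in order of decreasing $\mu$. To execute $(P,Q)$, add a common number of absolute value at most $M^\mu$ to all $t_p$ with $p\in P$, so that the value at the first position of $Q$ becomes a multiple of $M^\mu$. At the end, round every $t_p$ to a nearest integer $t_p'$, and set $d_i'=t_i'-t_{i-1}'$.

A move changes only the increments on the two edges leaving $P$, and it changes each by at most $M^\mu\le M^{e_i}$. Hence the $i$-th increment stays within $O(M^{e_i})$ of $d_i$ throughout the process, as required.

*Step 3: counting.* Consider an admissible move $(P,Q)$ with window $[\lambda,\mu]$, and let $p\in Q$. By (a), the values on $Q$ differ by $O(M^\lambda)$ when the move is executed. By (c), each later move changes $t_p$ by at most $M^\lambda$. Therefore
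$$\operatorname{dist}(t_p',M^\mu\mathbb Z)=O(M^\lambda).\tag{3.2}$$

Let $\beta=\min\{\max_{i\le p}e_i,\ \max_{i>p}e_i\}$. Summing increments from the appropriate end gives $|t_p'|=O(M^{2\beta})$. Since $\beta$ is a cut point, every window lies in $[0,\beta]$ or in $[\beta,1]$.

Suppose that a move with $p\in Q$ is inadmissible. By (a), all edges between $p$ and one of the ends $0,f$ then have $e_i<\mu$, so $\beta<\mu$. Thus every move with $p\in Q$ and window in $[0,\beta]$ is admissible. By (3.1) and (c), these windows have total length at least $\sigma_N-(1-\beta)$.

List these windows as $[\lambda_1,\mu_1],\dots,[\lambda_r,\mu_r]$ in decreasing order. By (3.2), the first confines $t_p'$ to $O(M^{2\beta-\mu_1})$ intervals of length $O(M^{\lambda_1})$. Within each of these, the second leaves $O(M^{\lambda_1-\mu_2})$ intervals of length $O(M^{\lambda_2})$, and so on. The number of integers that $t_p'$ can equal is therefore
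$$O\big(M^{2\beta-\sum_s(\mu_s-\lambda_s)}\big)=O\big(M^{1+\beta-\sigma_N}\big)=O\big(M^{2-\sigma_N}\big).$$
These sets of integers do not depend on $d$. Their union over $p$, together with $0$, is the desired set. ∎

### 3.3 Relaxed DD for Separable Constraints

We now use Proposition 3.2 to slide a boundary point along its tangent hyperplane until its partial sums are within $O(\epsilon)$ of a small set of states.

**Proposition 3.3.** *There is a constant $K$ such that, for small $\epsilon$, there are sets $\mathcal V_0=\{0\},\mathcal V_1,\dots,\mathcal V_n=\{b\}$ of size $O(\epsilon^{-\alpha_N}\log^n(1/\epsilon))$ with the following property. For every $x\in\mathcal E$ there are $y\in\mathcal D$ and $s_i\in\mathcal V_i$ such that*

- *(i) $y_i=x_i$ whenever $x_i\in\{l_i,u_i\}$;*
- *(ii) $\nabla g(x)^{\intercal}(y-x)=0$;*
- *(iii) $|g_i(y_i)-(s_i-s_{i-1})|\le K\epsilon$ for all $i\in[n]$.*

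*Proof.* We choose a small constant $\rho$, then a large constant $\Lambda$, and finally take $\epsilon$ small. Let $Z_i$ be the finite set consisting of $l_i$, $u_i$ and the zeros of $g_i'$ in $[l_i,u_i]$. We require that $\Lambda\sqrt\epsilon<\rho<\eta$ and that distinct points of each $Z_i$ are more than $3\rho$ apart.

*Step 1: types.* Fix $x\in\mathcal E$ and an anchor $j$. Say that coordinate $i$ has

- type S if $|x_i-z_i|\le\rho$ for a zero $z_i\in Z_i$ of $g_i'$;
- type B if it is not of type S and $|x_i-z_i|\le\Lambda\sqrt\epsilon$ for some $z_i\in\{l_i,u_i\}$;
- type F otherwise.

The anchor has type F. Replacing $x_i$ by $z_i$ for all coordinates of types S and B changes $g$ by $O(\rho)$. For small $\rho$, we can restore $g=b$ by moving the anchor less than $\eta$. The resulting point belongs to $\mathcal E$, and its stationary, pinned and free coordinates are exactly those of types S, B and F.

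Consequently, if we list the coordinates of types S and F and delete the first and last, at most $N-1$ consecutive entries have type S.

*Step 2: states.* Set $v_i=g_i(z_i)$ for types S and B, and $v_i=0$ for $i\ne j$ of type F. Choose $v_j$ so that $\sum_iv_i=b$. The vector $v$ belongs to a finite set that is independent of $x$, $\Lambda$ and $\epsilon$.

For $i\ne j$, set $d_i=0$ for type B and $d_i=g_i(x_i)-v_i$ otherwise. Choose $d_j$ so that $\sum_id_i=0$. Let $R\ge1$ be a constant bounding all $|d_i|$, and put $M=\sqrt{R/\epsilon}$.

Apply Proposition 3.2 to the numbers $d_i/\epsilon$ of types S and F, with $e_i=1$ for type F and $M^{2e_i}=\max\{1,|d_i|/\epsilon\}$ for type S. Multiply the result by $\epsilon$, and put $d_i'=0$ for type B. We obtain $d'$ with sum zero and
$$|d_i'-d_i|\le\begin{cases}C_0\sqrt\epsilon&\text{for type F},\\ C_0\sqrt{\epsilon\max\{\epsilon,|d_i|\}}&\text{for type S},\end{cases}\tag{3.3}$$
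where $C_0$ does not depend on $\Lambda$.

The partial sums of $d'$ lie in $\epsilon T$, where $T$ is the union over $f\le n$ of the sets from Proposition 3.2. Define $s_i=\sum_{k\le i}(v_k+d_k')$. Then $s_0=0$ and $s_n=b$. Every other $s_i$ lies in a fixed union $\mathcal V_i$ of $O(1)$ translates of $\epsilon T$, which has the stated size.

*Step 3: the point $y$.* For $i\ne j$, define
$$y_i=\begin{cases}z_i&\text{for type B},\\ x_i&\text{for type S with }|d_i|<\Lambda\epsilon,\\ x_i+(d_i'-d_i)/g_i'(x_i)&\text{otherwise},\end{cases}$$
and define $y_j$ by (ii). If $x_i$ is an endpoint, then $z_i=x_i$ and one of the first two cases applies. This proves (i).

We claim that, for $i\neq j$, we have $y_i\in[l_i,u_i]$ and
$$g_i(y_i)=g_i(x_i)+g_i'(x_i)(y_i-x_i)+O(\epsilon).\tag{3.4}$$
This is immediate in the first two cases. For type F, $|g_i'(x_i)|$ is bounded below by a positive constant depending on $\rho$. Hence (3.3) gives $|y_i-x_i|\le\Lambda\sqrt\epsilon$ for large $\Lambda$, and the claim follows.

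It remains to consider type S with $|d_i|\ge\Lambda\epsilon$. Let $r=|x_i-z_i|$, and let $m\ge2$ be the order of vanishing of $g_i-g_i(z_i)$ at $z_i$. For small $\rho$, we have $|d_i|=\Theta(r^m)$ and $|g_i'(x_i)|=\Theta(r^{m-1})$. Moreover, $|g_i''|=O(r^{m-2})$ within distance $2r$ of $z_i$. By (3.3),
$$|y_i-x_i|\le C_1r\sqrt{\epsilon/|d_i|},$$
where $C_1$ does not depend on $\Lambda$. For large $\Lambda$, this is at most $r/2$. Thus $y_i$ lies on the same side of $z_i$ as $x_i$ and within $2\rho$ of $z_i$, so $y_i\in[l_i,u_i]$. The Taylor remainder is $O(r^{m-2}\cdot r^2\epsilon/|d_i|)=O(\epsilon)$, which proves the claim.

In each of the three cases, (3.3) and (3.4) give
$$g_i(y_i)=v_i+d_i'+O(\epsilon)\quad\text{and}\quad g_i'(x_i)(y_i-x_i)=O(\sqrt\epsilon)\qquad(i\ne j).$$
The first relation is (iii) for $i\ne j$. The second gives $y_j-x_j=O(\sqrt\epsilon)$, so $y_j\in[l_j,u_j]$ and (3.4) also holds for $j$. Summing (3.4) and using (ii), we get $g(y)=b+O(\epsilon)$. Since $\sum_i(v_i+d_i')=b$, statement (iii) follows for $j$. ∎

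**Algorithm 1: Relaxed DD with prescribed state values**

1. Take $K$ and $\mathcal V_0,\dots,\mathcal V_n$ from Proposition 3.3. For $i\in[n-1]$, add to $\mathcal V_i$ the value $\sum_{k\le i}g_k(x_k)$ for every vertex $x$ of $\mathcal D$.
2. Create one node in layer $i$ for each element of $\mathcal V_i$.
3. For $i\in[n]$, $s\in\mathcal V_{i-1}$ and $s'\in\mathcal V_i$, let $J=\{\xi\in[l_i,u_i]\mid g_i(\xi)\le s'-s+K\epsilon\}$. If $J\ne\emptyset$, join $s$ to $s'$ by arcs labeled $\min J$ and $\max J$.

**Theorem 3.1.** *The DD constructed by Algorithm 1 has error $O(\epsilon)$. Consequently, $W(\epsilon)=O(\epsilon^{-\alpha_N}\log^n(1/\epsilon))$.*

*Proof.* Every path encodes a point of $\mathcal D$ with $g\le b+nK\epsilon$. By Proposition 3.1, this point is within $O(\epsilon)$ of $\mathcal G$.

To prove $\mathcal G\subseteq\operatorname{conv}(\mathrm{Sol}(\mathtt D))$, fix $c\in\mathbb R^n$ and an extreme point $x$ of $\operatorname{conv}(\mathcal G)$ that maximizes $c^\intercal x$. It suffices to find a point $y$ in a box of $\mathtt D$ with $c^\intercal y=c^\intercal x$. If $x$ is a vertex of $\mathcal D$, step 1 of the algorithm allows us to take $y=x$.

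Otherwise $x\in\mathcal E$. Take $y$ from Proposition 3.3. By (iii), it lies in the box of the node sequence $s_0,\dots,s_n$. Since $x$ has a free coordinate, the Lagrange multiplier rule gives $\nu$ such that $c_i=\nu g_i'(x_i)$ whenever $l_i<x_i<u_i$. By (i) and (ii),
$$c^\intercal(y-x)=\nu\,\nabla g(x)^\intercal(y-x)=0.$$
Rescaling $\epsilon$ by a constant gives the bound on $W(\epsilon)$. ∎

**Remark 3.1.** Suppose that a constraint also contains bounded integer variables, and that each feasible assignment of them leaves a regular constraint of the above form in $n\ge2$ continuous variables. Build one DD per assignment, insert layers carrying the fixed integer values, and join these DDs at the root and terminal. Since $N\le n-1$, the result has error at most $\epsilon$ and width $O(\epsilon^{-\alpha_{n-1}}\log^n(1/\epsilon))$, in any variable ordering.

## 4 Lower Bounds on the Width

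Throughout this section, we assume that each $g_i$ is affine or satisfies $g_i''>0$ on $[l_i,u_i]$. In particular, $\mathcal G$ is convex. Section 4.1 proves a combinatorial bound, Section 4.2 applies it to arbitrary DDs, and Section 4.3 treats DDs obtained by merging.

### 4.1 Patterns of State Values

**Definition 4.1.** Fix $K\ge1$. A set $T\subseteq\mathbb R$ *realizes* a pattern $d\in\mathbb R_{\geq 0}^{m-1}$ if there are $t_1,\dots,t_m\in T$, not necessarily distinct, such that $|t_{i+1}-t_i-d_i|\le K(1+\sqrt{d_i})$ for all $i\in[m-1]$.

**Proposition 4.1.** *For every $m\ge1$ and $M\ge1$ there is a random pattern $d\in[0,M]^{m-1}$ such that every finite set $T\subseteq\mathbb R$ satisfies*
$$\Pr[T\text{ realizes }d]=O\big(|T|\,M^{\sigma_m-1}\big),$$
*with a constant depending only on $m$ and $K$. In particular, a set that realizes all patterns in $[0,M]^{m-1}$ has size $\Omega(M^{1-\sigma_m})$.*

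*Proof.* We use induction on $m$. For $m=1$, the probability is $\min\{1,|T|\}\le|T|$.

For $m\ge2$, let $m_1+\dots+m_k=m$ attain the minimum in (2.1), and put $h=\sqrt M$. Let $d^j$ be the random pattern for the parameters $(m_j,h)$. Let $a_1,\dots,a_{k-1}$ be uniform on $[0,M]$, with all choices independent. Set
$$d=(d^1,a_1,d^2,\dots,a_{k-1},d^k).$$

Partition $\mathbb R$ into cells of length $h$. For a cell $I$, let $T_I$ be the set of points of $T$ within distance $3Kmh$ of $I$. Then $\sum_I|T_I|=O(|T|)$.

Suppose that $T$ realizes $d$, and let $I_j$ be the cell containing the first point of the $j$-th group. Consecutive points of a group differ by at most $h+K(1+\sqrt h)\le3Kh$, so $T_{I_j}$ realizes $d^j$. Moreover, $a_j$ lies in an interval of length $O(h)$ determined by $I_j$ and $I_{j+1}$. For fixed cells, the latter event has probability $O(1/h)$.

A union bound over $(I_1,\dots,I_k)$, independence and the inductive hypothesis give
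$$\Pr[T\text{ realizes }d]\le O\big(h^{1-k}\big)\prod_{j=1}^k\sum_I|T_I|\,h^{\sigma_{m_j}-1}=O\big(|T|^k\,h^{1+\sum_j\sigma_{m_j}-2k}\big).$$
By (2.1), the right-hand side is $O\big((|T|M^{\sigma_m-1})^k\big)$. A probability is at most its own $k$-th root, which completes the induction. ∎

### 4.2 Arbitrary DDs

An arbitrary DD need not come with state values. In the next proof, we recover them from longest paths and show that they realize every pattern at many separate locations.

**Theorem 4.1.** *Under the assumptions of this section, $W(\epsilon)=\Omega(\epsilon^{-\alpha_N})$.*

*Proof.* Put $M=\epsilon^{-1/2}$.

*Step 1: test points.* By Definition 2.2, some $x^*\in\mathcal E$ has consecutive non-pinned coordinates $i_0<\dots<i_N$ such that $i_1,\dots,i_{N-1}$ are stationary. We may assume that $i_0$ and $i_N$ are free. Indeed, if either is stationary, move it slightly into the interior of its domain and restore $g=b$ with a free coordinate. Stationary coordinates have non-affine terms, so the point stays in $\mathcal E$.

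Let $a_0>0$ be a small constant. For $a\in[0,a_0]$ and $d\in[0,M]^{N-1}$, obtain $x=x(a,d)\in\mathcal E$ from $x^*$ as follows. Move coordinate $i_0$ so that its term increases by $a$. For $r\in[N-1]$, move coordinate $i_r$ so that its term increases by $\epsilon d_r$. Finally, move coordinate $i_N$ to restore $g=b$. For small $a_0$ and $\epsilon$, these moves are possible and do not change the set of pinned coordinates. Since $x^*_{i_r}$ is a nondegenerate minimum of $g_{i_r}$,
$$|g_{i_r}'(x_{i_r})|=O\big(\sqrt{\epsilon d_r}\big),\qquad r\in[N-1].\tag{4.1}$$

*Step 2: a path near each test point.* Let $\mathtt D$ have width $\omega$ and error at most $\epsilon$. Delete the nodes that are on no root-terminal path, and project each label onto its interval $[l_i,u_i]$. Each path moves by at most $\epsilon$, and every path $y$ now satisfies $g(y)\le b+O(\epsilon)$.

Let $w_i=1$ if coordinate $i$ is pinned at $u_i$, let $w_i=-1$ if it is pinned at $l_i$, and let $w_i=0$ otherwise. Since $x$ was in the hull of the original paths, some path $y$ satisfies $(\nabla g(x)+w)^\intercal(y-x)\ge-O(\epsilon)$. Equivalently,
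$$\sum_{i\text{ pinned}}|y_i-x_i|-O(\epsilon)\le\nabla g(x)^\intercal(y-x).$$
On the other hand, convexity gives a constant $\gamma>0$ such that
$$\nabla g(x)^\intercal(y-x)+\gamma\sum_{g_i\text{ not affine}}(y_i-x_i)^2\le g(y)-b\le O(\epsilon).$$

These inequalities show that $|g(y)-b|$ and $|\nabla g(x)^\intercal(y-x)|$ are $O(\epsilon)$. They also show that $y_i-x_i$ is $O(\epsilon)$ for pinned coordinates and $O(\sqrt\epsilon)$ for non-affine terms. At most one coordinate remains. Its term is affine with nonzero slope, so the bound on $|\nabla g(x)^\intercal(y-x)|$ gives $y_i-x_i=O(\sqrt\epsilon)$ for it as well.

*Step 3: states.* For a node $\mathtt v$ in layer $i$, let $s(\mathtt v)$ be the maximum of $\sum_{k\le i}\big(g_k(z_k)-g_k(x_k^*)\big)$ over the label vectors $z$ of paths from the root to $\mathtt v$. Suppose that $\mathtt v$ is on the path $y$ of Step 2. Joining a maximizing prefix to the suffix of $y$ gives a path with $g\le b+O(\epsilon)\le g(y)+O(\epsilon)$. Hence
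$$s(\mathtt v)=\sum_{k\le i}\big(g_k(y_k)-g_k(x_k^*)\big)+O(\epsilon).\tag{4.2}$$

Let $T$ be the set of values $s(\mathtt v)/\epsilon$ over all nodes in layers $i_0,\dots,i_{N-1}$. Then $|T|\le N\omega$, and $T$ does not depend on $(a,d)$. Let $t_1,\dots,t_N\in T$ be the values along $y$. By (4.2) and Step 2,
$$t_1=aM^2+O(M).$$
The coordinates strictly between $i_{r-1}$ and $i_r$ are pinned. Thus (4.1), (4.2) and Step 2 give
$$t_{r+1}-t_r=\frac{g_{i_r}(y_{i_r})-g_{i_r}(x^*_{i_r})}{\epsilon}+O(1)=d_r+O\big(1+\sqrt{d_r}\big),\qquad r\in[N-1].$$

It follows that, for suitable constants $K$ and $C$ and every $a\in[0,a_0]$, the set $T\cap[aM^2-CM,\,aM^2+CM]$ realizes all patterns in $[0,M]^{N-1}$. By Proposition 4.1, it has $\Omega(M^{1-\sigma_N})$ elements. We can choose $\Omega(M)$ values of $a$ for which these intervals are disjoint. Therefore
$$N\omega\ge|T|=\Omega(M^{2-\sigma_N})=\Omega(\epsilon^{-\alpha_N}).\qquad∎$$

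### 4.3 Merging Policies

The saving in Theorem 3.1 cannot be obtained by tuning the merging policy. Part (ii) below is the standard trimming estimate (compare [12]), which we include to show that part (i) is tight.

**Proposition 4.2.** *Under the assumptions of this section, the following hold.*

- *(i) Every covering DD with error at most $\epsilon$ has width $\Omega(1/\epsilon)$. This includes the output of [7, Algorithm 3] for all sub-domain partitions and merging policies.*
- *(ii) With $\omega$ equal sub-intervals per variable, exact minima as lower bounds, and the policy $\mathtt{Merge}^g$ with width limit $\omega$, that algorithm has error $O(1/\omega)$.*

*Proof.* (i) Consider the points $x(a,0)$ from the previous proof. Suppose that $x(a,0)$ and $x(a',0)$ lie in boxes whose node sequences share their node in layer $i_0$. Splicing the sequences gives a box containing the point with the first $i_0$ coordinates of $x(a,0)$ and the other coordinates of $x(a',0)$. This point lies in $\mathcal D$, is within $\epsilon$ of $\mathcal G$, and has $g=b+a-a'$. By symmetry, $|a-a'|=O(\epsilon)$. Covering all $a\in[0,a_0]$ therefore takes $\Omega(1/\epsilon)$ nodes.

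(ii) Each label has a term value within $O(1/\omega)$ of the lower bound used for its arc. The states lie in a bounded range, so merging lowers a state by $O(1/\omega)$ per layer. Hence every path has $g\le b+O(1/\omega)$, and Proposition 3.1 applies. ∎

## 5 Evaluation of the Exponents

In this section, we solve the recurrence (2.1) along an infinite sequence and apply (2.2) to specific constraints.

### 5.1 Growth with the Run Index

**Proposition 5.1.** *For $L\ge1$, let $N_L=2^{L(L-1)/2}$. Then $\sigma_{N_L}=(L+1)2^{-L}$. Consequently, as $m\to\infty$,*
$$1-\alpha_m=\Theta\big(\sqrt{\log m}\;2^{-\sqrt{2\log_2m}}\big).$$

*Proof.* For $L\ge2$, taking $k=2^{L-1}$ parts equal to $N_{L-1}$ in (2.1) gives $\sigma_{N_L}\le2^{-L}+\sigma_{N_{L-1}}/2$. By induction, $\sigma_{N_L}\le(L+1)2^{-L}$.

For the reverse inequality, define for real $y\ge1$
$$\Phi(y)=\inf\Big\{\sum_{j\ge1}\frac{2^{-j}}{k_j}\ \Big|\ k_j\in[1,\infty),\ \prod_jk_j\le y\Big\}.$$
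For $N_L\le y\le N_{L+1}$, put $\theta=2^{-L}(N_L/y)^{1/L}\in[2^{-L-1},2^{-L}]$. The numbers $k_j=\max\{1,2^{-j}/\theta\}$ have product $y$, and each minimizes $2^{-j}/k+\theta\ln k$ over $k\ge1$. They are therefore optimal, and
$$\Phi(y)=L\theta+2^{-L},\qquad\Phi'(y)=-\theta/y.$$
Since $\theta$ is continuous and decreasing in $y$, the function $\Phi$ is convex.

For $1\le k\le y$, prepending $k$ to an optimal sequence for $y/k$ shows that $\Phi(y)\le\frac1{2k}+\frac12\Phi(y/k)$. We have $\sigma_1=\Phi(1)$. For $m\ge2$, take a minimizer in (2.1) with $\sum_jm_j=m$. Induction and convexity give
$$\sigma_m\ge\frac1{2k}+\frac1{2k}\sum_j\Phi(m_j)\ge\frac1{2k}+\frac12\Phi(m/k)\ge\Phi(m).$$
In particular, $\sigma_{N_L}\ge\Phi(N_L)=(L+1)2^{-L}$.

The asymptotic formula follows from monotonicity, because $N_L\le m\le N_{L+1}$ implies $L=\sqrt{2\log_2m}+O(1)$. ∎

### 5.2 Examples

**Example 5.1.** Consider $\sum_ix_i^2\le1$ on $[-2,2]^n$, with $n\ge2$. The constraint is regular, and the point $(1,0,\dots,0,1)/\sqrt2$ shows that $N=n-1$. Table 1 lists the resulting exponents. Up to logarithmic factors, the least error at width $\omega$ is $\omega^{-1/\alpha_{n-1}}$, compared with $\omega^{-1}$ for merging. ■

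**Table 1.** Optimal exponents for the Euclidean ball.

| Dimension $n$ | 2 | 3 | 4 | 5 | 6 | 9 | 65 | 1025 |
|---|---|---|---|---|---|---|---|---|
| Width exponent | 1/2 | 5/8 | 2/3 | 11/16 | 17/24 | 3/4 | 27/32 | 29/32 |
| Convergence order | 2 | 8/5 | 3/2 | 16/11 | 24/17 | 4/3 | 32/27 | 32/29 |

**Example 5.2.** Suppose that branching produces a box on which the constraint is regular and no $g_i'$ vanishes. Then $N\le1$. Width $O(\epsilon^{-1/2}\log^n(1/\epsilon))$ suffices in every dimension, whether or not the terms are convex. ■

**Example 5.3.** Consider the epigraph constraint $x_1^2+\dots+x_m^2-z\le0$ with $x\in[-1,1]^m$ and $z\in[-1,m+1]$. The coordinate $z$ is free whenever the constraint is tight, so it interrupts every stationary run. If $k$ variables precede $z$ in the ordering, then $N=\max\{k,m-k\}$, attained at the origin. The exponent is thus minimized by placing $z$ in the middle. For $m=2$, the ordering $(x_1,z,x_2)$ has exponent $1/2$, while $(x_1,x_2,z)$ has exponent $5/8$. ■

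## 6 Conclusion

We have determined, up to logarithmic factors, the least width at which a DD can convexify a regular separable constraint with affine or strongly convex analytic terms. The exponent is given by the recurrence (2.1) at the run index of the constraint. It is always smaller than the exponent attainable by merging, and it tends to that exponent slowly as the run index grows.

These results are asymptotic in $\epsilon$ with constants that depend on the constraint, and we make no claim about the savings at practical widths. We leave open the exact logarithmic factor, matching lower bounds for individual nonconvex constraints, and the exponents of constraints whose terms couple several continuous variables.

## References

1. Alon, N., Bukh, B., Sudakov, B.: Discrete Kakeya-type problems and small bases. Israel J. Math. 174, 285–301 (2009)
2. Andersen, H.R., Hadžić, T., Hooker, J.N., Tiedemann, P.: A constraint store based on multivalued decision diagrams. In: CP 2007, LNCS 4741, 118–132 (2007)
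3. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. 26, 193–205 (2001)
4. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Siberian Math. J. 16, 852–853 (1975)
5. Choi, S., Fattahi, S., Gómez, A., Han, S., Lozano, L.: Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815 (2026)
6. Davarnia, D.: Strong relaxations for continuous nonlinear programs based on decision diagrams. Oper. Res. Lett. 49, 239–245 (2021)
7. Davarnia, D., Kiaghadi, M., Qiu, J.: A graphical framework for global optimization of mixed-integer nonlinear programs. arXiv:2409.19794 (2024)
8. Davarnia, D., van Hoeve, W.-J.: Outer approximation for integer nonlinear programs via decision diagrams. Math. Program. 187, 111–150 (2021)
9. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 227–236 (1974)
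10. Fiorini, S., Pashkovich, K.: Uncapacitated flow-based extended formulations. Math. Program. 153, 117–131 (2015)
11. Qiu, J., Davarnia, D.: Intersection cuts for mixed-integer nonlinear programs via decision-diagram-free sets. arXiv:2611.19197 (2026)
12. Woeginger, G.J.: When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? INFORMS J. Comput. 12, 57–74 (2000)
13. Zhu, H., He, T., Tawarmalani, M.: Axis-aligned relaxations for mixed-integer nonlinear programming. arXiv:2603.18458 (2026)
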